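\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}

\title[Controllability by the inflow density]{Exact boundary controllability of the 1d compressible Navier--Stokes system by the inflow density alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Compressible Navier--Stokes system, one boundary control, critical lengths, minimal time, quadratic obstruction.}
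\subjclass[2020]{76N06, 93B05, 93C20.}

\begin{document}

\begin{abstract}
We consider the nonlinear isentropic compressible Navier--Stokes equations on a bounded interval. The velocity is frozen at the same positive value at both ends, and the only control is the density of the entering fluid. We prove local exact controllability to a constant flow, in $H^1\times H^1$ and in any time larger than the crossing time, provided the length avoids an explicit discrete set of critical values. The crossing time cannot be lowered.

At a critical length the linearized system is not controllable in any time. For an adiabatic exponent $\gamma>1$, we show that the nonlinear system is then not locally controllable in times slightly above the crossing time (one supersonic Mach number is left out). For $\gamma>1$ and subsonic flows, the nonlinear terms restore local controllability after an explicit delay.

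Whenever one of the two positive results applies, every $H^1$ state with positive density and the prescribed boundary velocity, however large, can be steered exactly to the constant flow in a time depending on the state. For $\gamma>1$ this covers all subsonic and sonic target flows and all lengths.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

\subsection{The system under study}
The density $\rho$ and the velocity $u$ of a viscous isentropic gas in a pipe $(0,L_0)$ satisfy
\[
\rho_t+(\rho u)_x=0,\qquad \rho(u_t+uu_x)+(a\rho^\gamma)_x-\nu u_{xx}=0,
\]
with $a,\nu>0$ and $\gamma\ge1$. We keep the velocity equal to $V_0>0$ at both ends and act only on the density of the gas entering at $x=0$. The aim is to reach exactly a constant state $(Q_0,V_0)$ with $Q_0>0$.

Take $Q_0$, $V_0$, $\nu/(Q_0V_0)$ and $\nu/(Q_0V_0^2)$ as units of density, velocity, length and time. The problem becomes
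\begin{equation}\label{NS}
\begin{dcases}
\rho_t+(\rho u)_x=0&\text{in }(0,T)\times(0,L),\\
\rho(u_t+uu_x)+p(\rho)_x-u_{xx}=0&\text{in }(0,T)\times(0,L),\\
\rho(t,0)=h(t),\quad u(t,0)=u(t,L)=1&\text{for }t\in(0,T),\\
\rho(0,x)=\rho_0(x),\quad u(0,x)=u_0(x)&\text{for }x\in(0,L),
\end{dcases}
\end{equation}
where
\[
p(\rho)=\frac{b^2}{\gamma}\rho^\gamma,\qquad b=\frac{(a\gamma Q_0^{\gamma-1})^{1/2}}{V_0},\qquad L=\frac{Q_0V_0L_0}{\nu}.
\]
The control is $h$ and the target is $(1,1)$. The Mach number of the target is $1/b$, so it is subsonic when $b>1$. The length $L$ is also the time the target flow needs to cross the pipe.

Bhandari, Chowdhury, Dutta and Kumbhakar \cite{BCDK} proved that the linearization of \eqref{NS} is null-controllable for $b=L=1$ and $T>1$. We study \eqref{NS} itself, for general $b$ and $L$.

\subsection{Functional spaces and notations}
Set $\Omega_T=(0,T)\times(0,L)$ and
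\[
\cW=L^2(0,T;H^2\cap H^1_0(0,L))\cap H^1(0,T;L^2(0,L)).
\]
This space embeds continuously in $C([0,T];H^1_0)$ and compactly in $C(\overline{\Omega_T})$. A state $(\rho_0,u_0)$ is \emph{admissible} if $\rho_0\in H^1(0,L)$, $\min\rho_0>0$ and $u_0-1\in H^1_0(0,L)$. Its size is
\[
\delta=\|(\rho_0-1,u_0-1)\|_{H^1\times H^1}.
\]
A \emph{solution} of \eqref{NS} always means a strong one: $\rho\in C([0,T];H^1)$ is positive, $u-1\in\cW$ and $h\in H^1(0,T)$. Its size is
\[
\mathcal M=\|h-1\|_{H^1(0,T)}+\sup_{0\le t\le T}\|(\rho-1,u-1)(t)\|_{H^1\times H^1}.
\]
We write $D_t=\partial_t+u\partial_x$ and $\langle g\rangle=\frac1L\int_0^Lg\,dx$. Unless stated otherwise, constants depend only on $b,\gamma,L,T$.

\begin{definition}
System \eqref{NS} is \emph{locally controllable in time $T$} if, for each $\eps>0$, every admissible state of sufficiently small size is the initial state of a solution with $(\rho,u)(T)=(1,1)$ and $\mathcal M\le\eps$.
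\end{definition}

This property passes to all larger times, by continuing with $h=1$.

\subsection{Main results}
The statements involve the following set $\cC(b)$ of \emph{critical lengths}.

\begin{definition}\label{def-crit}
If $0<b<1$, let $s\in(0,1)$ be the unique solution of $s(1+2s-s^2)=2b^2$, and set
\[
\omega=\tfrac12(1+s)\sqrt{(1-s)(1+3s)},\qquad \cC(b)=\tfrac{2\pi}{\omega}\,\mathbb N^*.
\]
If $b\ge1$, set $\beta=\sqrt{b^4+2b^2+2}$ and consider the polynomial
\begin{equation}\label{cubic}
\xi^3-\beta\xi^2-(1+2b^2)\xi+\beta(3+2b^2).
\end{equation}
If it has three distinct real roots $\xi_j$, then $\cC(b)$ consists of the $L>0$ such that $L(\xi_i-\xi_j)\in2\pi\mathbb Z$ for all $i,j$. Otherwise $\cC(b)=\emptyset$.
\end{definition}

Thus $\cC(b)$ is empty or an arithmetic progression. We shall see that $\cC(1)=\emptyset$, and that $\cC(b)\ne\emptyset$ for infinitely many $b>1$. We denote by $b_*\approx0.544$ the value of $b<1$ for which $4s^2=(1-s)(1-s^2)$.

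\begin{theorem}[Non-critical lengths]\label{thm1}
Let $\gamma\ge1$, $L\notin\cC(b)$ and $T>L$. There are $\delta_0,C>0$ such that every admissible state of size $\delta\le\delta_0$ is steered to $(1,1)$ at time $T$ by a solution of \eqref{NS} with $\mathcal M\le C\delta$.

For any $L$, system \eqref{NS} is not locally controllable in a time $T<L$.
\end{theorem}

\begin{theorem}[Critical lengths]\label{thm2}
Let $\gamma>1$ and $L\in\cC(b)$.
\begin{itemize}
\item[(i)] If $b\ne b_*$, there is $T_*>L$ such that \eqref{NS} is not locally controllable in any time $T<T_*$.
\item[(ii)] If $b>1$, then \eqref{NS} is locally controllable in every time
\[
T>L+\frac{\pi}{\sqrt{b^4+2b^2+2}},
\]
with $\mathcal M\le C\delta^{1/2}$ for small $\delta$.
\end{itemize}
\end{theorem}

In particular, for $\gamma>1$ and $b\ne b_*$, the nonlinear system is locally controllable in every time $T>L$ if and only if $L\notin\cC(b)$.

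\begin{theorem}[Large initial states]\label{thm3}
Assume that $L\notin\cC(b)$, or that $b\ge1$ and $\gamma>1$. For every admissible state there are a time $T>0$ and a positive control $h\in H^1(0,T)$ such that the solution of \eqref{NS} exists on $[0,T]$ and satisfies $(\rho,u)(T)=(1,1)$.
\end{theorem}

\subsection{Literature on the controllability of compressible flows}
Ervedoza, Glass, Guerrero and Puel \cite{EGGP} proved local exact controllability of the one-dimensional nonlinear system to constant states with non-zero velocity, in $H^3\times H^3$. Ervedoza and Savel \cite{ES} reached smooth trajectories and $H^1\times H^1$ data. Higher dimensions, heat conduction and magnetic fields are treated in \cite{EGG}, \cite{Molina} and \cite{Tao}. These results are local, and they use the boundary values of both the density and the velocity as controls. With an interior control, Amosova \cite{Amosova} obtained a local result when the initial density is that of the target, and Koike, Sueur and Vergara-Hermosilla \cite{KSV} studied Lagrangian controllability.

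Null-controllability by one control has been studied for linearized systems; see \cite{CMRR,BKL,Kum} for periodic conditions and \cite{Maity} for the failure in small time. The closest work is \cite{BCDK}. It treats the boundary conditions of \eqref{NS} through spectral asymptotics and a mixed parabolic-hyperbolic moment problem. Its first version allows data in $H^s_{per}\times L^2$ with $s>1/2$, and a later version, described in \cite{Kum}, allows $L^2\times L^2$. Controllability of the nonlinear system by a single boundary control is stated as an open problem in \cite[Section 1]{Kum}.

Critical lengths first appeared in Rosier's work on the Korteweg--de Vries equation \cite{Rosier}. For that equation, controllability was recovered from the nonlinear term by Coron and Cr\'epeau \cite{CC}, Cerpa \cite{Cerpa}, and Cerpa and Cr\'epeau \cite{CeCr}. A small-time obstruction was found by Coron, Koenig and Nguyen \cite{CKN}. Theorem \ref{thm2} shows that both effects occur for a compressible gas.

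\subsection{Our approach and what is new}
A linear null-controllability theorem does not directly give Theorem \ref{thm1}, because the term $u\rho_x$ loses a derivative. The Carleman method of \cite{EGGP,ES} handles this loss, but it needs a control in the velocity equation.

We let the gas \emph{leaving} the pipe play the role of that missing control. As in \cite{BCDK}, the inflow density is recovered only at the end, as a trace. As in \cite{EGGP}, the transport equation is solved forward for the particles initially present and backward for the others. Our auxiliary control is the outflow value of the effective velocity of \cite{Kanel,BD}.

The main step is Lemma \ref{lem-local}. Near time $T$ we solve the parabolic equation with a free value at $x=L$, and a reflection makes this value smooth. We then cancel it by an exact transport wave supported in a small triangle at the corner $(T,L)$. The wave is smooth, so no derivative is lost. What remains is a compact perturbation, which a compactness-uniqueness argument reduces to an eigenvalue problem; see \cite{DO,Olive} for arguments of this kind. Weights blowing up at $T$ are used as in \cite{FI,LTT}.

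At a critical length we compute how a rapidly oscillating density wave acts, through the convexity of the pressure, on the uncontrollable mode. If $T$ is close to $L$, it can push this mode in essentially one direction. In the subsonic case that direction rotates with the entry time of the wave, and we exploit the rotation as in \cite{Cerpa}.

\subsection{Paper organization}
\begin{itemize}
\item[--] Section \ref{s-wp} states well-posedness, proved in the Appendix, and rewrites the equations.
\item[--] Section \ref{s-spec} contains the spectral facts, and Section \ref{s-lin} the linear control problem.
\item[--] Sections \ref{s-non}, \ref{s-crit} and \ref{s-glob} prove Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}.
\item[--] Section \ref{s-rem} lists the cases left open.
\end{itemize}

\section{Well-posedness and reformulation of the system}\label{s-wp}

\begin{proposition}\label{prop-wp}
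Let $(\rho_0,u_0)$ be admissible, and let $h\in H^1(0,T)$ be positive with $h(0)=\rho_0(0)$. Then \eqref{NS} has at most one solution. A solution exists for a time depending only on upper bounds for the $H^1$ norms of $\rho_0,u_0,h$ and on positive lower bounds for $\rho_0,h$.
\end{proposition}

Throughout the paper we use the variables
\[
r=\rho-1,\qquad w=u-1,\qquad v=1/\rho,\qquad \vp=w-v_x,
\]
and we set $A(v)=\rho p'(\rho)=b^2v^{-\gamma}$. The continuity equation is $D_tv=vw_x$, and hence $D_tv_x=vw_{xx}$. Since $v\,p(\rho)_x=-A(v)v_x$, we obtain
\begin{equation}\label{eff}
D_tw-vw_{xx}+A(v)(\vp-w)=0,\qquad D_t\vp+A(v)(\vp-w)=0,
\end{equation}
and
\begin{equation}\label{trace}
v_t=\vp+vw_x\qquad\text{at }x=0\text{ and }x=L.
\end{equation}

We also need an identity of the type used in \cite{KS}. Put $I(t,x)=\int_0^x\rho w$. By the momentum equation, $D_tI+p(\rho)-w_x$ is independent of $x$, so it equals its mean. Since $\langle w_x\rangle=0$ and $D_t\log\rho=-w_x$,
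\begin{equation}\label{flux}
D_t\Theta+p(\rho)=\langle\rho uw+p(\rho)\rangle,\qquad \Theta=\log\rho+I-\langle I\rangle .
\end{equation}

\section{Spectral properties of the linearized system}\label{s-spec}

The linearized equations are
\begin{equation}\label{lin-r}
r_t+r_x+w_x=0,\qquad w_t+w_x-w_{xx}+b^2r_x=0.
\end{equation}
In terms of $\vp=w+r_x$ they give
\begin{equation}\label{lin}
w_t+w_x-w_{xx}+b^2(\vp-w)=0,\qquad \vp_t+\vp_x+b^2(\vp-w)=0,
\end{equation}
whose formal adjoint is
\begin{equation}\label{adj}
\eta_t+\eta_x+\eta_{xx}+b^2(\eta+\psi)=0,\qquad \psi_t+\psi_x=b^2(\eta+\psi).
\end{equation}

\subsection{The unobservable modes}
Consider a solution $e^{-\lambda t}(\eta(x),\psi(x))$ of \eqref{adj} vanishing at both ends. With $\zeta=\eta+\psi$, the equations read
\begin{equation}\label{zeta}
b^2\zeta=\psi'-\lambda\psi,\qquad \zeta''+\zeta'-\psi''=\lambda\zeta .
\end{equation}
Eliminating $\zeta$ gives
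\begin{equation}\label{clamp}
P_\lambda(\partial_x)\psi=0,\qquad \psi=\psi'=0\ \text{ at }x=0,L,
\end{equation}
where $P_\lambda(X)=X^3+(1-\lambda-b^2)X^2-2\lambda X+\lambda^2$.

\begin{lemma}\label{lem-spec}
Problem \eqref{clamp} has a non-zero solution for some $\lambda\in\C$ if and only if $L\in\cC(b)$. In that case $b\ne1$ and the following hold.
\begin{itemize}
\item[(i)] If $b<1$, then $\lambda=-\frac12(1-s^2)(1+s)$. If $b>1$, then $\lambda=-2-b^2\pm i\beta$. The roots $m_j$ of $P_\lambda$ are simple, and the solutions are the multiples of $\psi_\lambda=\sum_je^{m_jx}/P_\lambda'(m_j)$. We write $\zeta_\lambda,\eta_\lambda$ for the associated functions.
\item[(ii)] No $\psi_1$ with the boundary conditions of \eqref{clamp} solves $P_\lambda(\partial_x)\psi_1+(\partial_\lambda P_\lambda)(\partial_x)\psi_\lambda=0$.
\item[(iii)] If $b>1$, neither $\eta_\lambda$ nor $\psi_\lambda'$ is a complex multiple of a real function.
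\item[(iv)] If $\gamma>1$ and $b\neq b_*$, then
\begin{equation}\label{Gamma}
\Gamma:=\frac{p''(1)}2\int_0^L\zeta_\lambda'(x)e^{-(\lambda+2b^2)x}dx\ne0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We start as in \cite{Rosier,BCDK}. For a solution of \eqref{clamp}, the entire function $\widehat\psi(X)=\int_0^L\psi e^{-Xx}dx$ satisfies
\begin{equation}\label{hat}
P_\lambda(X)\widehat\psi(X)=\psi''(0)-\psi''(L)e^{-XL}.
\end{equation}
If $\psi\ne0$, then $\psi''(0)\ne0$ and the right side has only simple zeros. So the $m_j$ are distinct and the numbers $e^{m_jL}$ coincide. Conversely, under this condition $\psi_\lambda$ solves \eqref{clamp}, with $\psi_\lambda''(0)=1$.

Under the same condition, $m_j=m+ia_j$ with $m\in\C$ and real $a_j$ of sum zero. Then $P_\lambda(X)=(X-m)^3+\omega^2(X-m)+iB$, where $\omega^2=\frac12\sum a_j^2>0$ and $B=a_1a_2a_3$. Comparing coefficients,
\[
\lambda=3m+1-b^2,\qquad 3m^2+\omega^2=-2\lambda,\qquad m^3+\omega^2m-iB=-\lambda^2 .
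\]
The first two relations give $3(m+1)^2=1+2b^2-\omega^2$. Hence $m$ is real or $\Re m=-1$.

Suppose $m$ is real. Then $B=0$, $\lambda<0$, $m<0$ and $(\lambda-m)^2=m^2(1+2m)$. So $m=-\frac12(1-s^2)$ and $\lambda=m(1+s)$ for some $s\in(-1,1)$, and the relations reduce to
\[
2b^2=s(1+2s-s^2),\qquad 4\omega^2=(1+s)^2(1-s)(1+3s).
\]
Both right sides are positive exactly when $s\in(0,1)$, where $b$ increases from $0$ to $1$. The roots are $m$ and $m\pm i\omega$. This is the first case of Definition \ref{def-crit}.

Suppose $\Re m=-1$. Then $\lambda=-2-b^2+i\beta'$ with $\beta'$ real, and for real $\xi$,
\[
P_\lambda(-1+i\xi)=b^4+2b^2+2-\beta'^2-i\big(\xi^3-\beta'\xi^2-(1+2b^2)\xi+\beta'(3+2b^2)\big).
\]
Up to conjugation, $\beta'=\beta=\sqrt{b^4+2b^2+2}$ and $m_j=-1+i\xi_j$, where the $\xi_j$ are the roots of \eqref{cubic}. Since $\sum\xi_j=\beta$, one root $\xi$ is positive. It satisfies $(\beta-\xi)(\xi^2-1-2b^2)=2\beta$, so $\sqrt{1+2b^2}<\xi<\beta$. Thus $2<\beta^2-1-2b^2=b^4+1$, that is, $b>1$. This is the second case of Definition \ref{def-crit}. Both computations are reversible, which proves the equivalence and (i).

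(ii) Multiply the equation by $e^{-m_jx}$ and integrate. The boundary terms do not depend on $j$, and $\widehat\psi_\lambda(m_j)=L/P_\lambda'(m_j)$. So, for some constant $c$, the polynomial $\partial_\lambda P_\lambda-cP'_\lambda$ has three zeros, and it vanishes identically. Its $X^2$ coefficient gives $c=-1/3$. Its constant term is then $4\lambda/3\ne0$, a contradiction.

(iii) Both functions are combinations of the $e^{m_jx}$ with three non-zero coefficients. Indeed $m_j\ne0$, $b^2\eta_\lambda=\psi_\lambda'-(\lambda+b^2)\psi_\lambda$ and $P_\lambda(\lambda+b^2)=b^4$. The set $\{m_j\}$ is not invariant under conjugation, because its sum is not real.

(iv) By \eqref{zeta}, $\Gamma=p''(1)(\lambda+2b^2)\widehat\psi_\lambda(\lambda+2b^2)$. The number $\Re(\lambda+2b^2-m_j)$ equals $2s^2+\frac12s(1-s^2)$ if $b<1$, and $b^2-1$ if $b>1$. It is positive, so the last factor is non-zero by \eqref{hat}. Finally, $\lambda+2b^2$ is not real if $b>1$, and equals $2s^2-\frac12(1-s)(1-s^2)$ if $b<1$.
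\end{proof}

As $b\to\infty$, the roots of \eqref{cubic} are real and equivalent to $-\sqrt2b$, $\sqrt2b$ and $b^2$. The ratio $(\xi_2-\xi_1)/(\xi_3-\xi_2)$ is continuous, positive and tends to zero. It is therefore rational for infinitely many $b$, and for those $\cC(b)\ne\emptyset$.

\subsection{The hyperbolic root}
The characteristic polynomial of \eqref{lin-r} and \eqref{lin}, for solutions proportional to $e^{zt+Xx}$, is $(z+X)^2-X^2(z+X+b^2)$. It vanishes at $X=-z-b^2+d$ if and only if $(d-b^2)^2=d(z+b^2-d)^2$. The implicit function theorem, in the variable $1/z$, gives a solution
\[
d(z)=b^4z^{-2}\big(1+O(z^{-1})\big),
\]
holomorphic for $|z|\ge z_0$ and real on the real axis. With $\varkappa(z)=-z-b^2+d(z)$ we have
\begin{equation}\label{factor}
(z+X)^2-X^2(z+X+b^2)=(X-\varkappa)\big(\Lambda-(X-a)^2\big),
\end{equation}
where $a(z)=\frac12(1-d(z))$ and $\Lambda(z)=a^2-z^2/\varkappa=z+O(1)$.

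The next lemma is needed only for Theorem \ref{thm2}(i).

\begin{lemma}\label{lem-loop}
Let $r\in L^2(\R;L^2(0,L))$ and $w\in L^2(\R;H^1_0(0,L))$ solve \eqref{lin-r} in $\R\times(0,L)$ and vanish for $t\notin[0,L]$. Then $r=w=0$.
\end{lemma}

\begin{proof}
Let $\tilde w(z,x)=\int e^{-zt}w\,dt$, and define $\tilde r$ likewise. The vector $(\tilde r,\tilde w,\tilde w_x)$ is entire in $z$, with $L^2(0,L)$ norm at most $Ce^{L\max(-\Re z,0)}$. It solves a linear differential system in $x$ with coefficients $O(1+|z|)$. Hence $g=(\Lambda-(\partial_x-a)^2)\tilde w$ satisfies
\[
|g(z,x)|\le C|z|^3e^{L\max(-\Re z,0)},\qquad |z|\ge z_0,\quad 0\le x\le L.
\]
By \eqref{factor}, $g(z,x)=g(z,0)e^{\varkappa(z)x}$. Use the bound at $x=0$ when $\Re z\ge0$, and at $x=L$ when $\Re z<0$. This gives $|g(z,0)|\le C|z|^3$, so $g(\cdot,0)$ has at most a pole at infinity.

For large $n$ there is a real $z_n$, with $z_n\to-\infty$, such that $\Lambda(z_n)=-n^2\pi^2/L^2$. Since $\tilde w$ vanishes at both ends, integration by parts at $z=z_n$ gives
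\[
0=\int_0^Lg\,e^{-ax}\sin\frac{n\pi x}L\,dx=g(z_n,0)\int_0^Le^{(\varkappa-a)x}\sin\frac{n\pi x}L\,dx .
\]
The last integral is non-zero because $\varkappa(z_n)-a(z_n)>0$. So the zeros of $g(\cdot,0)$ accumulate at infinity, and $g=0$. For large positive $z$ we have $\Lambda>0$, and therefore $\tilde w=0$. Thus $w=0$, and then $r=0$ by \eqref{lin-r}.
\end{proof}

\section{Null-controllability of the linearized system with source terms}\label{s-lin}

Fix $T>L$ and set $\varpi(t)=\exp(2/(T-t)^2)$. We use the real Hilbert spaces
\[
\cF=\{f:\varpi^2f\in L^2(\Omega_T)\},\qquad
\cX=\{y=(w,k):\varpi w\in\cW,\ \ \varpi k,\ \varpi k'\in H^1(0,T)\},
\]
with their natural norms. The functions $w$ and $k$ are extended by zero outside their domains. Define
\begin{equation}\label{S}
\cS y(t,x)=\begin{dcases}
b^2\int_0^te^{b^2(s-t)}w(s,x+s-t)\,ds,&x>t,\\
e^{b^2(L-x)}k(t+L-x)-b^2\int_t^Te^{b^2(s-t)}w(s,x+s-t)\,ds,&x<t.
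\end{dcases}
\end{equation}
Then $\vp=\cS y$ solves the second equation of \eqref{lin}, vanishes at $t=0$ and $t=T$, and satisfies $\vp(t,L)=k(t)$ for $t>L$. For $t>L$, it depends only on the values of $y$ at later times. Set
\[
\cL y=w_t+w_x-w_{xx}+b^2(\cS y-w),\qquad \ell(y)=\int_0^T(\cS y+w_x)(t,L)\,dt .
\]
In view of \eqref{trace}, $\ell$ is the linearized change of $v(\cdot,L)$ between the times $0$ and $T$. Let $\cX_0$ be the space of those $y\in\cX$ with $w(0)=0$ and $\cL y\in\cF$, with the graph norm.

\begin{proposition}\label{prop-lin}
Assume that $L\notin\cC(b)$ or $b>1$. Let $E=\{0\}$ if $L\notin\cC(b)$, and $E=\operatorname{span}\{\Re\eta_\lambda,\Im\eta_\lambda\}$ otherwise. There is a bounded linear map $\cR:\cF\times\R\times H^1_0\to\cX$ such that $y=(w,k)=\cR(f,f_0,w_0)$ satisfies
\[
\cL y=f,\qquad \ell(y)=f_0,\qquad w(0)-w_0\in E .
\]
Moreover, $w(0)=0$ if $w_0=0$ and $(f,f_0)\in(\cL,\ell)(\cX_0)$.
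\end{proposition}

\subsection{Solvability near the final time}

\begin{lemma}\label{lem-local}
There are $\eps\in(0,\min(L,T-L))$ and a bounded linear map $f\mapsto y$ from $\cF$ to $\cX_0$ such that $\cL y=f$ for $t>T-\eps/2$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} \emph{a Carleman estimate.} Let $\tau=T-t$, $\mathcal O=(T-\eps,T)\times(0,2L)$ and
\[
\Phi(t,x)=\tau^{-2}\Big(4-\frac{(x+L)^2}{9L^2}\Big).
\]
On $\mathcal O$ we have $3\le\tau^2\Phi\le4$. Both $\tau^2\Phi_x$ and $\tau^2\Phi_{xx}$ are bounded above by a negative constant. For small $\eps$, also $\Phi_t+\Phi_x>0$.

Let $\vartheta=e^\Phi\sigma$ be smooth, zero at $x=0$, and zero near the other three sides of $\mathcal O$. Then $e^{-\Phi}(\vartheta_t+\vartheta_{xx})=S_1+S_2$, where
\[
S_1=\sigma_{xx}+(\Phi_x^2+\Phi_t)\sigma,\qquad S_2=\sigma_t+2\Phi_x\sigma_x+\Phi_{xx}\sigma .
\]
Integration by parts gives
\[
\iint S_1S_2=-2\iint\Phi_{xx}\sigma_x^2-\int(\Phi_x\sigma_x^2)(t,0)\,dt-\iint\big(2\Phi_x^2\Phi_{xx}+2\Phi_x\Phi_{xt}+\tfrac12\Phi_{tt}\big)\sigma^2 .
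\]
The three terms in the last bracket have orders $\tau^{-6}$, $\tau^{-5}$ and $\tau^{-4}$. For small $\eps$ the right side is thus at least $c\eps^{-6}\iint\sigma^2$, and
\[
\|e^{-\Phi}\vartheta\|_{L^2(\mathcal O)}\le C\eps^3\|e^{-\Phi}(\vartheta_t+\vartheta_{xx})\|_{L^2(\mathcal O)} .
\]
By the Riesz theorem, there is a linear operator $\mathcal G$ on $e^{-\Phi}L^2(\mathcal O)$, of norm at most $C\eps^3$, such that $U=\mathcal Gg$ satisfies $U_t-U_{xx}=g$ and $U(t,0)=0$ in the sense of transposition.

\textbf{Step 2:} \emph{a solution with free value at $x=L$.} Let $\cS_0w$ be the second line of \eqref{S} with $k=0$; it uses only the restriction of $w$ to $x<L$. Since $\Phi_t+\Phi_x>0$, it is bounded in the $e^{-\Phi}L^2$ norm, uniformly in $\eps$. Since $\Phi_x<0$, so is the odd extension $\mathcal E$ across $x=L$, from $(0,L)$ to $(0,2L)$. We fix $\eps$ so small that
\[
U=\mathcal G\mathcal E\big[e^{-x/2}f+(b^2-\tfrac14)U-b^2e^{-x/2}\cS_0(e^{x/2}U)\big]
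\]
is solved by a Neumann series. Then $w^p=e^{x/2}U$ satisfies
\[
w^p_t+w^p_x-w^p_{xx}+b^2(\cS_0w^p-w^p)=f\quad\text{for }0<x<L,\qquad w^p(t,0)=0 .
\]
As $\Phi\ge3\tau^{-2}$, both $\varpi U$ and $(\partial_t-\partial_x^2)(\varpi U)$ are bounded in $L^2(\mathcal O)$ by $C\|f\|_\cF$. By local parabolic regularity, $\varpi w^p$ has the same bound in $L^2_tH^2_x\cap H^1_tL^2_x$ on $(T-\frac34\eps,T)\times(0,L)$.

The source is odd about $x=L$, so $U(t,x)+U(t,2L-x)$ solves the homogeneous heat equation in $\mathcal O$. Apply the interior estimates on the backward parabolic cylinder of duration $\tau^3$ with vertex $(t,L)$. They show that $G(t)=w^p(t,L)$ is smooth, with
\begin{equation}\label{G}
|G^{(j)}(t)|\le C_j\,e^{-5/(2\tau^2)}\|f\|_\cF,\qquad 0<\tau<\tfrac34\eps,\quad j\ge0.
\end{equation}
We extend $G$ by zero for $t\ge T$.

\textbf{Step 3:} \emph{cancelling $G$ by a transport wave.} On smooth functions vanishing for $t\ge T$, the operator $\partial_t$ has the inverse $-\int_t^T$, and $|\partial_t^{-n}G(t)|\le\frac{\tau^n}{n!}\sup_{s\ge t}|G(s)|$. We may therefore substitute $\partial_t$ for $z$ in any Laurent series that converges near infinity and has finitely many positive powers. This substitution respects products. Set
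\[
w^h(t,x)=\big[e^{(b^2-d(\partial_t))(L-x)}G\big](t+L-x),\qquad \vp^h=b^2d(\partial_t)^{-1}w^h .
\]
Then $\partial_xw^h=\varkappa(\partial_t)w^h$, and the relation $(d-b^2)^2=d\varkappa^2$ shows that $(w^h,\vp^h)$ solves \eqref{lin}. Both functions vanish for $t+L-x\ge T$, and all their derivatives obey bounds of the form \eqref{G}. Moreover $w^h(t,L)=G(t)$, and $w^h(t,0)=0$ because $\eps<L$.

Put $w=w^p-w^h$ and $k=-\vp^h(\cdot,L)$ for $t>T-\frac34\eps$. Then $w$ vanishes at both ends, $\cS(w,k)=\cS_0w^p-\vp^h$, and $\cL(w,k)=f$. Finally, multiply $(w,k)$ by a smooth function of $t$ that vanishes for $t<T-\frac23\eps$ and equals one for $t>T-\frac12\eps$. This does not change $\cL(w,k)$ for $t>T-\frac12\eps$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-lin}}
\textbf{Step 1:} \emph{finite codimension.} Given $f\in\cF$, take $y^1$ from Lemma \ref{lem-local}. The remainder $f^1=f-\cL y^1$ vanishes for $t>T-\eps/2$. Let $w^2\in\cW$ solve
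\[
w^2_t+w^2_x-w^2_{xx}-b^2w^2=f^1,\qquad w^2(0)=0 .
\]
Let $\chi(t)$ be smooth, equal to one for $t\le T-\eps/2$ and to zero for $t\ge T-\eps/4$. Then
\[
\cL\big(y^1+(\chi w^2,0)\big)=f+\chi'w^2+b^2\cS(\chi w^2,0).
\]
The last two terms vanish for $t\ge T-\eps/4$. They define a compact operator on $\cF$, since $\cW$ embeds compactly in $L^2(\Omega_T)$. Hence the range of the bounded operator $(\cL,\ell):\cX_0\to\cF\times\R$ has finite codimension, and is therefore closed.

\textbf{Step 2:} \emph{the annihilator.} Let $\varpi^{-2}\eta\in L^2(\Omega_T)$ and $c\in\R$. Let $\psi$ solve the second equation of \eqref{adj}, with $\psi(t,0)=0$ for $0<t<T$ and $\psi(t,L)=-c$ for $0<t<L$. For $y\in\cX$ vanishing near $T$ and $\vp=\cS y$, we have $(\partial_t+\partial_x)(\psi\vp)=b^2(\eta\vp+\psi w)$. Therefore
\begin{multline}\label{green}
\iint\eta\,\cL y+c\,\ell(y)=\iint\big[\eta(w_t+w_x-w_{xx})-b^2(\eta+\psi)w\big]\\
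+c\int_0^Tw_x(t,L)\,dt+\int_L^T(\psi(t,L)+c)\,k\,dt .
\end{multline}
If $(\eta,c)$ annihilates the range, we may vary $k$ and $w$ separately. We find that $(\eta,\psi)$ solves \eqref{adj} in the sense of transposition, with
\begin{equation}\label{over}
\eta(t,0)=\psi(t,0)=0,\qquad \eta(t,L)=-\psi(t,L)=c .
\end{equation}
Conversely, for a solution of \eqref{adj}, \eqref{over} that is smooth on $\overline{\Omega_T}$, formula \eqref{green} holds for all $y\in\cX$ and gives
\begin{equation}\label{green2}
\iint\eta\,\cL y+c\,\ell(y)=-\int_0^L\eta(0,x)w(0,x)\,dx .
\end{equation}

\textbf{Step 3:} \emph{uniqueness.} Fix $T'\in(L,T)$. Let $\mathcal N$ be the space of complex solutions of \eqref{adj}, \eqref{over} that are smooth on $\overline{\Omega_{T'}}$, with $c$ arbitrary. It is finite-dimensional, by \eqref{green2} and Step 1 applied with $T'$. It is also invariant under $\partial_t$.

Zero is not an eigenvalue of $\partial_t$ on $\mathcal N$. Indeed, for a stationary solution, $\zeta=\eta+\psi$ satisfies $\psi'=b^2\zeta$ and $\eta'+\zeta=c_1$ for a constant $c_1$. So $\zeta'=(b^2-1)\zeta+c_1$ with $\zeta(0)=\zeta(L)=0$. This forces $c_1=0$ and $\zeta=\psi=\eta=0$.

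For an eigenvalue $-\lambda\ne0$ we have $c=0$, and we are led to \eqref{clamp}. A Jordan block would give a solution with $\psi=e^{-\lambda t}(\psi_1-t\psi_\lambda)$, which Lemma \ref{lem-spec}(ii) excludes. Thus $\mathcal N=\{0\}$ if $L\notin\cC(b)$. Otherwise $\mathcal N$ is spanned by $e^{-\lambda t}(\eta_\lambda,\psi_\lambda)$ and its conjugate.

Now mollify an annihilating solution in time, using its values in $(t,t+T-T')$. The result is smooth in $x$ too, by \eqref{adj}, so it belongs to $\mathcal N$. Passing to the limit, the solution itself belongs to $\mathcal N$, for every $T'\in(L,T)$. Hence the range of $(\cL,\ell)$ is $\cF\times\R$ if $L\notin\cC(b)$. Otherwise it is the subspace defined by $\iint e^{-\lambda t}\eta_\lambda f=0$.

\textbf{Step 4:} \emph{the initial condition.} In the non-critical case put $w_*=0$. In the critical case, the map $w_*\mapsto\int\eta_\lambda w_*$ is a bijection from $E$ to $\C$ by Lemma \ref{lem-spec}(iii), and we choose $w_*\in E$ with
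\[
\iint e^{-\lambda t}\eta_\lambda f+\int_0^L\eta_\lambda(w_0+w_*)=0 .
\]
Let $y^0=(\chi e^{t\partial_x^2}(w_0+w_*),0)$, where $e^{t\partial_x^2}$ is the Dirichlet heat semigroup. By \eqref{green2}, the pair $(f-\cL y^0,f_0-\ell(y^0))$ lies in the range. We define $\cR(f,f_0,w_0)$ as $y^0$ plus the preimage of least norm of this pair. If $w_0=0$ and $(f,f_0)$ is in the range, then $w_*=0$. \qed

\section{The nonlinear system at non-critical lengths}\label{s-non}

\subsection{The fixed point setting}
Let $T>L$. Let $(\rho_0,u_0)$ be admissible of size $\delta\le\theta$, where $\theta$ is small, and let $v_0,w_0,\vp_0$ be the associated variables. Let $\mathcal B_\theta$ be the closed ball of radius $\theta$ in $\cX$, with the weak topology. For a constant $K$ chosen below, let
\[
\mathcal V_\theta=\{v\in C(\overline{\Omega_T}):\ \varpi|v-1|\le K\theta,\ \ \|v_x\|_{L^\infty_tL^2_x}+\|v_t\|_{L^2(\Omega_T)}\le1\},
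\]
with the uniform topology. Both sets are convex, compact and metrizable.

Take $y=(w,k)\in\mathcal B_\theta$ and $v\in\mathcal V_\theta$, and extend $v$ by one. Given $(t,x)$, let $X(s)$ be the characteristic of $u=1+w$ through this point, and let $t_e$ be the time at which it reaches $L$. Put $\mathsf E(s)=\exp\int_t^sA(v(s',X(s')))\,ds'$. In analogy with \eqref{S}, define
\[
\vp(t,x)=\begin{dcases}
\mathsf E(0)\vp_0(X(0))+\int_0^t\mathsf E(s)\,(A(v)w)(s,X(s))\,ds,&X(0)>0,\\
\mathsf E(t_e)k(t_e)-\int_t^T\mathsf E(s)\,(A(v)w)(s,X(s))\,ds,&X(0)<0.
\end{dcases}
\]
Then $\vp\in C([0,T];L^2)$ solves the second equation of \eqref{eff}, with $\vp(0)=\vp_0$. For small $\theta$, the initial particles have left before the time $T_1=(L+T)/2$, so $\vp(T)=0$. Set
\begin{align*}
\tilde v(t,x)&=1-\int_t^T(\vp+vw_x)(s,L)\,ds-\int_x^L(w-\vp)(t,x')\,dx',\\
f&=(v-1)w_{xx}-ww_x-(A(v)-b^2)(\vp-w)-b^2(\vp-\cS y),\\
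f_0&=1-v_0(L)-\int_0^T\big(\vp-\cS y+(v-1)w_x\big)(t,L)\,dt .
\end{align*}
We also introduce the linearized density
\[
r[y](t,x)=\int_t^T(\cS y+w_x)(s,L)\,ds+\int_x^L(w-\cS y)(t,x')\,dx' .
\]

\begin{lemma}\label{lem-map}
For a suitable $K$ and all small $\theta$, the following hold.
\begin{itemize}
\item[(i)] $\tilde v\in\mathcal V_\theta$, and $\|f\|_\cF+|f_0|+\|\tilde v-1+r[y]\|_{L^2(\Omega_T)}\le C(\delta+\theta^{3/2})$.
\item[(ii)] The map $(y,v)\mapsto(f,f_0,\tilde v)$ is continuous when $\cF$ carries its weak topology.
\item[(iii)] Suppose that $\tilde v=v$, $\cL y=f$, $\ell(y)=f_0$ and $w(0)=w_0+w_*$. Then $(1/v,1+w)$ is a solution of \eqref{NS} with $\mathcal M\le C\theta$. It equals $(1,1)$ at time $T$, and its initial state is given by
\begin{equation}\label{shift}
v(0,x)=v_0(x)-\int_x^Lw_*,\qquad w(0)=w_0+w_* .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\varpi$ is increasing,
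\begin{equation}\label{future}
\sup_{s\ge t}\big(|k(s)|+|k'(s)|+\|w(s)\|_{L^\infty}\big)+\int_t^T\|w_x\|_{L^\infty}ds\le\frac{C\theta}{\varpi(t)} .
\end{equation}
In particular, the flow is uniformly bi-Lipschitz. Write $\vp=\vp^0+\vp^1$, where $\vp^0$ is the term containing $\vp_0$. It vanishes for $t>T_1$, and
\[
\|\vp^0\|_{L^\infty_tL^2_x}+\|\vp^0(\cdot,L)\|_{L^2}\le C\delta,\qquad |\vp^1|+|\cS y|\le C\theta/\varpi .
\]
Hence $\varpi|\tilde v-1|\le C\theta$. These constants do not depend on $K$ as long as $K\theta\le1/2$, and this fixes $K$. We have $\tilde v_x=w-\vp$. The transport equation for $\vp$ gives, for every $x$,
\begin{equation}\label{vt}
\tilde v_t=(vw_x)(t,L)+u\vp+\int_x^L\big(w_x\vp-A(v)(\vp-w)-w_t\big)dx' .
\end{equation}
Both derivatives are $O(\theta)$ in the required norms, so $\tilde v\in\mathcal V_\theta$.

We now compare $\vp^1$ with $\cS y$. Outside a strip $|x-t|\le C\theta$, the signs of $X(0)$ and $x-t$ agree. For $x<t$ and $t\le s\le\max(T,t_e)$,
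\[
|X(s)-(x+s-t)|+|t_e-(t+L-x)|+|\mathsf E(s)-e^{b^2(s-t)}|+|A(v(s,X(s)))-b^2|\le\frac{C\theta}{\varpi(t)} .
\]
Together with \eqref{future}, this gives $|\vp^1-\cS y|\le C\theta^2/\varpi^2$ outside the strip. The same argument applies for $x>t$, where $\varpi$ is bounded. In the strip, $\varpi$ is bounded and the difference is $O(\theta)$. The strip has area $O(\theta)$ and meets $x=L$ in an interval of length $O(\theta)$. Therefore
\[
\|\vp-\cS y\|_\cF+\|(\vp-\cS y)(\cdot,L)\|_{L^2}\le C(\delta+\theta^{3/2}).
\]
The other terms in $f$, $f_0$ and $\tilde v-1+r[y]$ are $O(\delta+\theta^2)$.

(ii) Let $(y_n,v_n)\to(y,v)$. Then $w_n$, $k_n$ and $v_n$ converge uniformly, and so do the flows, by Gronwall's lemma. Hence $\vp_n^1\to\vp^1$ boundedly, off the curve $X(0)=0$. Approximating $\vp_0$ by continuous functions, we see that $\vp_n$ and its trace at $x=L$ converge in $L^2$. Each product in $f$, $f_0$ and $\tilde v$ has a uniformly convergent factor, so these quantities converge in the sense of distributions. The bounds in (i) and the compactness of $\mathcal V_\theta$ give the claim.

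(iii) The equation $\cL y=f$ is the first equation of \eqref{eff}. Using it and $v_x=w-\vp$, the integrand in \eqref{vt} equals $(uw-vw_x)_x$. Hence $v_t=-uv_x+vw_x$, which is the continuity equation. The first equation of \eqref{eff} is now the momentum equation. By \eqref{trace}, $h=1/v(\cdot,0)$ satisfies $\|h-1\|_{H^1}\le C\theta$. Clearly $v(T)=1$ and $w(T)=0$. Finally, $\ell(y)=f_0$ means that $v(0,L)=v_0(L)$, while $v_x(0)=w_0+w_*-\vp_0=v_0'+w_*$. This is \eqref{shift}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
Let $L\notin\cC(b)$, so that $E=\{0\}$. Take $\theta=C_1\delta$, with $C_1$ large and then $\delta$ small. By Proposition \ref{prop-lin} and Lemma \ref{lem-map}, the map
\[
(y,v)\longmapsto(\cR(f,f_0,w_0),\tilde v)
\]
is continuous from $\mathcal B_\theta\times\mathcal V_\theta$ to itself. The Schauder--Tychonoff theorem gives a fixed point, and Lemma \ref{lem-map}(iii) applies with $w_*=0$.

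Now let $T<L$. Choose $u_0=1$ and $\rho_0$ arbitrarily close to $1$ in $H^1$, with $\rho_0'$ essentially unbounded near $x=0$. If $\mathcal M$ is small, the particles starting in $(0,(L-T)/2)$ are still inside at time $T$. Along them, \eqref{eff} gives $\vp(T)=\vp_0e^{-\int A(v)}+O(1)$. So $\vp(T)$ is unbounded, and the final state is not constant. \qed

\section{The nonlinear system at critical lengths}\label{s-crit}

In this section $L\in\cC(b)$, $\gamma>1$ and $b\ne b_*$. We fix $\lambda$ as in Lemma \ref{lem-spec}.

\subsection{Evolution of the uncontrollable mode}
Set $\Pi(r)=p(1+r)-p(1)-b^2r$ and
\[
Z(r,w)=\int_0^L(\zeta_\lambda\rho w-\psi_\lambda'r)\,dx,\qquad
N(r,w)=\int_0^L\big[\zeta_\lambda'\big(\rho w^2+\Pi(r)\big)-\zeta_\lambda''\,rw\big]dx .
\]
With $j=\rho w$, the equations in \eqref{NS} are
\[
r_t+r_x+j_x=0,\qquad j_t+\big(j+b^2r+\rho w^2+\Pi(r)\big)_x=w_{xx}.
\]
The functions $\psi_\lambda'$, $\zeta_\lambda$ and $w$ vanish at both ends, and $w=j-rw$. Integration by parts and \eqref{zeta} give $\frac d{dt}Z=\lambda Z+N$, whatever the control. For the linearized system the term $N$ is absent, so that system is not null-controllable in any time. A solution of \eqref{NS} that reaches $(1,1)$ at time $T$ satisfies
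\begin{equation}\label{Z}
Z(r(0),w(0))+\int_0^Te^{-\lambda t}N(r,w)\,dt=0 .
\end{equation}
The quadratic part of this integral is
\[
Q(r,w)=\iint e^{-\lambda t}\Big[\zeta_\lambda'\Big(w^2+\frac{p''(1)}2r^2\Big)-\zeta_\lambda''\,rw\Big]dx\,dt .
\]
For $|r|\le1/2$, the remainder is at most $C\|r\|_{L^\infty}\|(r,w)\|_{L^2}^2$.

\subsection{The obstruction: proof of Theorem \ref{thm2}(i)}
Suppose that \eqref{NS} is locally controllable in time $T_n=L+1/n$ for every $n$. There is a smooth real $r_*$ with $\Re(\overline\Gamma Z(r_*,0))=1$. This is clear if $b<1$, where all quantities are real, and follows from Lemma \ref{lem-spec}(iii) if $b>1$.

For suitable $\delta_n>0$ we get solutions $(\rho_n,u_n)$ of size at most $1/n$, going from $(1+\delta_nr_*,1)$ to $(1,1)$ in time $T_n$. Extend them by $(1,1)$ up to the time $L+1$. Set
\[
M_n=\|(r_n,w_n)\|_{L^2(\Omega_{L+1})},\qquad (R_n,W_n)=(r_n,w_n)/M_n .
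\]
Then $M_n\to0$, and \eqref{Z} gives $\delta_n\le CM_n^2$. In particular $\delta_n/M_n\to0$.

\textbf{Step 1:} \emph{the weak limit is zero.} The identity
\[
\frac12\frac d{dt}\int\rho w^2+\int w_x^2=\int(p(\rho)-p(1))w_x
\]
bounds $W_n$ in $L^2_tH^1_0$. The equations bound the time derivatives of $R_n$ and $\rho_nW_n$ in $L^2_tH^{-1}$. By the Aubin--Lions lemma, these two sequences are relatively compact in $L^2_tH^{-1}$. Since $\rho_nW_n-W_n\to0$ in $L^2$, interpolation shows that $W_n$ is relatively compact in $L^2$.

The normalized initial data tend to zero. Hence any weak limit of $(R_n,W_n)$, extended by zero, satisfies the assumptions of Lemma \ref{lem-loop}. Therefore $W_n\to0$ in $L^2$ and $R_n\to0$ in $L^2_tH^{-1}$. As $R_n$ is bounded in $L^2$, it follows that $\langle R_n\rangle\to0$ in $L^2(0,L+1)$.

\textbf{Step 2:} \emph{concentration on one characteristic.} Let $Y_n=\Theta_n/M_n$, with $\Theta_n$ as in \eqref{flux}. By Step 1 and \eqref{flux},
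\[
Y_n-R_n\to0,\qquad D_tY_n+b^2Y_n\to0\qquad\text{in }L^2(\Omega_{L+1}).
\]
Extend $u_n$ by one outside $\Omega_{L+1}$, and let $X_n(t,\alpha)$ be the characteristic crossing $x=0$ at time $\alpha$. Uniformly in $\Omega_{L+1}$, we have $X_n=t-\alpha+o(1)$ and, by conservation of mass, $|\partial_\alpha X_n|=1+o(1)$. The characteristic through $(T_n,L)$ has a label $\alpha_n$, and $\alpha_n\to0$.

On the characteristics with $\alpha<0$, the initial value of $Y_n$ is $O(\delta_n/M_n)$. On those with $\alpha>\alpha_n$, the function $Y_n$ vanishes from time $T_n$ on. Integrating along characteristics, we obtain
\[
R_n(t,X_n(t,\alpha))=H_n(\alpha)e^{-b^2(t-\alpha)}+o(1)\qquad\text{in }L^2,
\]
where $H_n(\alpha)=Y_n(\alpha,0)$ for $0\le\alpha\le\alpha_n$, and $H_n=0$ otherwise. Since $\|R_n\|_{L^2}\to1$, we get $\int H_n^2\to c:=(\int_0^Le^{-2b^2x}dx)^{-1}$. By \eqref{Gamma}, $Q(R_n,W_n)\to c\,\Gamma$.

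Now \eqref{Z} yields $\delta_n/M_n^2\to-c|\Gamma|^2<0$, which is impossible. \qed

\subsection{Motion in the missing directions}
From now on $b>1$ and $T>L+\pi/\beta$. For $y=(w,k)$ we write $Q[y]=Q(r[y],w)$.

\begin{lemma}\label{lem-dir}
There is a continuous map $\mu\mapsto y_\mu$ from $\C$ to $\cX_0$ such that
\[
\cL y_\mu=0,\qquad \ell(y_\mu)=0,\qquad \|y_\mu\|_\cX\le C|\mu|^{1/2},\qquad |Q[y_\mu]-\mu|\le|\mu|/4 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} \emph{wave packets.} For a real $g\in C_c^\infty(0,T-L)$, set
\[
r_n^*=e^{-b^2x}g(t-x)\cos(n(t-x)),\qquad k_n=\partial_xr_n^*(\cdot,L).
\]
Then $\cS(0,k_n)=\partial_xr_n^*$. Since $(\partial_t+\partial_x+b^2)r_n^*=0$,
\[
r[(0,k_n)]=r_n^*-b^2\int_t^Tr_n^*(s,L)\,ds=r_n^*+O(1/n),\qquad \ell(0,k_n)=O(1/n).
\]
Let $w_n\in\cW$ solve $(\partial_t+\partial_x-\partial_x^2-b^2)w_n=-b^2\partial_xr_n^*$ with $w_n(0)=0$. It is bounded in $L^2_tH^1_0\cap H^1_tH^{-1}$ and tends weakly to zero, so $w_n\to0$ in $L^2(\Omega_T)$.

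Let $\chi(t)$ be smooth, equal to one on the support of $r_n^*$ and to zero near $T$. For $y_n=(\chi w_n,k_n)$ we have
\[
\cL y_n=\chi'w_n+b^2\cS(\chi w_n,0)\to0\qquad\text{in }\cF .
\]
Testing the equation for $w_n$ with $x/L$ gives
\[
\partial_xw_n(t,L)=\frac d{dt}\langle xw_n\rangle+b^2r_n^*(t,L)-\langle w_n+b^2xw_n+b^2r_n^*\rangle .
\]
Hence $\int_t^T\chi\,\partial_xw_n(s,L)\,ds$ tends to zero in $L^2(0,T)$, and also at $t=0$. It follows that $\ell(y_n)\to0$ and that $r[y_n]-r_n^*\to0$ in $L^2$.

Put $y_n^g=y_n-\cR(\cL y_n,\ell(y_n),0)$. By Proposition \ref{prop-lin}, it belongs to $\cX_0$ and to the kernel of $(\cL,\ell)$. Its velocity component tends to zero in $L^2$, and so does $r[y_n^g]-r_n^*$. Therefore
\[
Q[y_n^g]\longrightarrow q(g):=\frac\Gamma2\int e^{-\lambda\alpha}g(\alpha)^2d\alpha .
\]

\textbf{Step 2:} \emph{rotation.} As $\alpha$ ranges over $(0,T-L)$, the argument of $\Gamma e^{-\lambda\alpha}$ covers an interval of length $\beta(T-L)>\pi$. So there are $g_1,g_2,g_3$, with disjoint supports, such that zero is interior to the triangle with vertices $q(g_j)$. Using the three sectors they define, write $\mu=\sum\mu_jq(g_j)$ with continuous coefficients $0\le\mu_j\le C|\mu|$. Set $y_\mu=\sum\sqrt{\mu_j}\,y_n^{g_j}$. The three packets have disjoint supports, so $Q[y_\mu]=\mu+o(1)|\mu|$ as $n\to\infty$, uniformly in $\mu$. It remains to fix $n$ large.
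\end{proof}

\subsection{Proof of Theorem \ref{thm2}(ii)}
Let $Z_0=Z(\rho_0-1,w_0)$, and fix $M$ such that $|Z_0|\le M\delta/2$ for small $\delta$. Consider the set of triples $(y',\mu,v)$ with
\[
\|y'\|_\cX\le\delta^{2/3},\qquad |\mu|\le M\delta,\qquad v\in\mathcal V_\theta .
\]
Here $\theta=C_2\delta^{1/2}$, and $C_2$ is chosen so that $y=(w,k):=y_\mu+y'$ belongs to $\mathcal B_\theta$. Construct $f,f_0,\tilde v$ from $(y,v)$ as in Section \ref{s-non}, and define
\[
\tilde y'=\cR(f,f_0,w_0),\qquad \tilde\mu=\mu-Z_0-\int_0^Te^{-\lambda t}N(1/\tilde v-1,w)\,dt .
\]
By Lemma \ref{lem-map}, $\|\tilde y'\|_\cX\le C\delta^{3/4}$. The same lemma shows that $1/\tilde v-1=r[y_\mu]+O(\delta^{2/3})$ in $L^2$. So the integral equals $Q[y_\mu]+O(\delta^{7/6})$, and Lemma \ref{lem-dir} gives
\[
|\tilde\mu|\le\tfrac34M\delta+C\delta^{7/6}.
\]
For small $\delta$, the continuous map $(y',\mu,v)\mapsto(\tilde y',\tilde\mu,\tilde v)$ thus preserves our compact convex set. It has a fixed point.

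By Lemma \ref{lem-map}(iii), we obtain a solution of size $O(\delta^{1/2})$ that reaches $(1,1)$ from the state \eqref{shift}. Here $w_*\in E$ and $\|w_*\|_{H^1}\le C\delta^{2/3}$. It remains to show that $w_*=0$.

Denote by $\mathcal Z(w_*)$ the value of $Z$ at the state \eqref{shift}. Comparing \eqref{Z} with $\tilde\mu=\mu$, we get $\mathcal Z(w_*)=Z_0=\mathcal Z(0)$. As $\delta$ and $w_*$ tend to zero, the differential of $\mathcal Z$ converges to
\[
e\longmapsto\int_0^L\Big(\zeta_\lambda e-\psi_\lambda'\int_x^Le\Big)dx=\int_0^L\eta_\lambda e\,dx .
\]
This is an isomorphism from $E$ to $\C$. So $\mathcal Z$ is injective on a fixed ball of $E$ for all small $\delta$, and $w_*=0$. \qed

\section{Large initial states: proof of Theorem \ref{thm3}}\label{s-glob}

Let $h$ be affine on $[0,1]$, with $h(0)=\rho_0(0)$, and equal to one for $t\ge1$. We show that the solution is global and comes arbitrarily close to $(1,1)$ in $H^1\times H^1$. Theorem \ref{thm1} or Theorem \ref{thm2}(ii) then finishes the proof. In this section, constants depend on the initial state but not on time, and $\|\cdot\|$ is the norm of $L^2(0,L)$.

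\textbf{Step 1:} \emph{energy.} Let $H(\rho)=\rho\int_1^\rho(p(s)-p(1))s^{-2}ds\ge0$. Then
\[
\frac d{dt}\int_0^L\big(\tfrac12\rho w^2+H(\rho)\big)dx+\|w_x\|^2+H(\rho(t,L))=H(h(t)).
\]
The right side vanishes for $t\ge1$, and $\rho+p(\rho)\le C(1+H(\rho))$. On the interval of existence we therefore have
\begin{equation}\label{energy}
\sup_t\int_0^L\big(\rho+p(\rho)+\rho w^2\big)dx+\int\|w_x\|^2dt\le C .
\end{equation}

\textbf{Step 2:} \emph{bounds for the density.} We have $\|w\|_{L^\infty}\le C\|w_x\|$. So a particle that stays in $(0,L)$ for a time $S$ satisfies $S-C\sqrt S\le L$, and $S$ is bounded. Every backward characteristic thus reaches $t=0$ or $x=0$ in bounded time, and there $\log\rho$ is bounded.

By \eqref{energy}, both $I$ and the right side of \eqref{flux} are bounded. Hence $D_t\Theta\le C$, which bounds $\rho$ from above. Then $D_t\Theta\ge-C$, which bounds $\rho$ from below by a positive constant.

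\textbf{Step 3:} \emph{bounds for the derivatives.} Multiply the equations \eqref{eff} by $-w_{xx}$ and $\rho\vp$, respectively. This gives
\begin{align*}
\frac d{dt}\|w_x\|^2+c\|w_{xx}\|^2&\le C\big(\|w_x\|^2+\|w_x\|^4+\|\vp\|^2\big),\\
\frac d{dt}\int_0^L\rho\vp^2dx+c\|\vp\|^2&\le C\big(\|w_x\|^2+\vp(t,0)^2\big).
\end{align*}
By \eqref{trace}, $\vp(t,0)^2\le Ch'^2+\eps\|w_{xx}\|^2+C_\eps\|w_x\|^2$ for every $\eps>0$. Set $\mathcal Y=\|w_x\|^2+B\int\rho\vp^2$. Taking $B$ large and then $\eps$ small, we find
\[
\mathcal Y'+c\big(\|w_{xx}\|^2+\|\vp\|^2\big)\le Ch'^2+C\|w_x\|^2(1+\mathcal Y).
\]
By \eqref{energy} and Gronwall's lemma, $\mathcal Y$ is bounded. So the solution is global, by Proposition \ref{prop-wp}, and $\int_0^\infty(\|w_x\|^2+\|\vp\|^2)\,dt<\infty$.

Along some sequence $t_n\to\infty$, both $w_x$ and $v_x=w-\vp$ tend to zero in $L^2$. Since $v(t_n,0)=1$, we conclude that $(\rho,u)(t_n)\to(1,1)$ in $H^1\times H^1$. \qed

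\section{Further remarks and conclusion}\label{s-rem}

For $\gamma>1$, the inflow density alone steers every admissible state to any subsonic or sonic constant flow with the given boundary velocity. The same holds for supersonic flows outside one arithmetic progression of lengths. The following cases are not settled here.

\begin{itemize}
\item \textbf{Supersonic critical lengths in large time.} Here $\lambda$ is real, so the wave packets of Lemma \ref{lem-dir} move $Z$ in one direction only. We do not know whether $Q$ takes both signs on long trajectories of the linearized system from zero to zero.
\item \textbf{Degenerate critical cases.} If $\gamma=1$ or $b=b_*$, then $\Gamma=0$, and a finer expansion would be needed. Theorems \ref{thm1} and \ref{thm3} do cover these parameters at non-critical lengths.
\item \textbf{Threshold times.} We do not treat $T=L$ at non-critical lengths. At a subsonic critical length with $\gamma>1$, the minimal time lies in $(L,L+\pi/\beta]$, and its exact value is open.
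\end{itemize}

\appendix
\section{Proof of the well-posedness result}

We recall the standard argument for Proposition \ref{prop-wp}. Let $w$ lie in a ball of radius $M$ in $\cW\cap C([0,T_0];H^1_0)$, with $w(0)=w_0$. Solve $D_tv=vw_x$ along the characteristics of $1+w$, with data $1/\rho_0$ and $1/h$. Since $\int_0^{T_0}\|w_x\|_{L^\infty}\le CM\sqrt{T_0}$, for small $T_0$ the function $v$ stays within a factor two of the bounds on its data.

The condition $h(0)=\rho_0(0)$ makes $v$ continuous. Its derivative solves $D_tv_x=vw_{xx}$, with inflow value $vw_x-(1/h)'\in L^2(0,T_0)$. Hence $v$ is bounded in $C([0,T_0];H^1)$ in terms of $M$ and the data. Next solve
\[
\tilde w_t-v\tilde w_{xx}=-(1+w)w_x+A(v)v_x,\qquad \tilde w(0)=w_0,\qquad \tilde w\in\cW .
\]
The right side is $O(\sqrt{T_0})$ in $L^2(\Omega_{T_0})$. Multiplication by $\tilde w_{xx}$ shows that $w\mapsto\tilde w$ preserves the ball, if $M$ is large and $T_0$ is small. This map is weakly continuous, as in Lemma \ref{lem-map}(ii), so it has a fixed point.

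For uniqueness, let $(\bar\rho,\bar u)$ be the difference of two solutions $(\rho_i,u_i)$. Then
\begin{align*}
\bar\rho_t+(u_1\bar\rho)_x&=-(\rho_2\bar u)_x,\\
\rho_1(\bar u_t+u_1\bar u_x)-\bar u_{xx}&=-\bar\rho\,(u_{2,t}+u_2u_{2,x})-\rho_1\bar u\,u_{2,x}-\big(p(\rho_1)-p(\rho_2)\big)_x ,
\end{align*}
with $\bar\rho(t,0)=0$ and $\bar u=0$ at both ends. Multiply by $\bar\rho$ and $\bar u$, and use $\|\bar u\|_{L^\infty}\le C\|\bar u_x\|_{L^2}$. We obtain
\[
\frac d{dt}\int_0^L(\bar\rho^2+\rho_1\bar u^2)\le C\big(1+\|u_{1,x}\|_{L^\infty}+\|u_{2,x}\|_{L^\infty}+\|u_{2,t}\|_{L^2}^2\big)\int_0^L(\bar\rho^2+\rho_1\bar u^2),
\]
where $C$ depends on the two solutions. The coefficient is integrable in time, so Gronwall's lemma gives $\bar\rho=\bar u=0$. \qed

\end{document}
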